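\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\lnw}{\lambda_{nw}}
\newcommand{\QED}{\hfill{\bf Q.E.D.}\medskip}

\begin{document}

\title{A Short Proof of the Limit Theorem for Generalized Linear Models With Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Caner (2021): debiased structured sparsity estimators in Generalized Linear Models are uniformly asymptotically normal, and their sandwich variance estimator is uniformly consistent. We keep the random design, the finite moment conditions, the approximately sparse precision matrix and the growing number of tested coefficients.

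There are three contributions. 1. One deterministic inequality, applied twice, replaces both oracle inequalities of the original proof. One product bound then controls the nodewise scale, the bias and the variance. 2. The proof needs weaker rate conditions, and no ordering between the two penalty norms. 3. The original paper uses a nodewise compatibility bound, which it attributes to its eigenvalue assumption. We prove this implication for every norm named there. We also show that for an arbitrary cone the bound must be kept as a hypothesis, because the theorem is false without it.
\end{abstract}

\section{Introduction}

Penalized estimators of Generalized Linear Models (GLM) are biased, and the bias must be removed before they can be used for inference. For the lasso in the linear model this was done by Zhang and Zhang (2014), Javanmard and Montanari (2014) and van de Geer et al. (2014). The last paper also covers GLM, by approximately inverting the sample Hessian with a weighted nodewise regression. Belloni et al. (2016) and Ning and Liu (2017) obtain related results from orthogonal estimating equations. More recently, Liang and Tan (2025) treat non-sparse linear combinations in misspecified models, and Voltarelli and Oliveira (2026) weaken the tail conditions for the debiased lasso.

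A second literature replaces the $l_1$ penalty by norms that encode structure. Micchelli et al. (2010) generate such norms from convex cones, and van de Geer (2014) derives oracle inequalities from their weak decomposability. Stucky and van de Geer (2018) debias the resulting least squares estimators under a fixed design and normal errors. Caner (2021) takes the step to GLM with random regressors. His main result, Theorem 2, is a uniform central limit theorem. Its proof passes through two separate oracle inequalities, eight events and twelve appendix lemmas. We know of no other proof at this level of generality. All our references are to the arXiv version of that paper.

Our proof rests on three simplifications. First, we expand the sample loss instead of the population risk. Its curvature is bounded below observation by observation, so no margin condition and no empirical process indexed by the parameter appear. Second, we write compatibility as an inequality valid for every vector. One short lemma then covers the GLM estimator and the nodewise regressions, including estimated weights and approximate sparsity, and we never show that an error lies in a cone. Third, we compare nodewise residuals in the empirical $L_2$ norm instead of comparing matrices. This removes the Karush-Kuhn-Tucker conditions, the dual structured norms, the rate for the estimated precision matrix, and the entrywise analysis of the sandwich matrix.

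The individual devices have precedents. Localization by convexity is in B\"uhlmann and van de Geer (2011, Chapter 6), as is the passage from population to sample compatibility; Caner (2021) uses both. Our form of compatibility is close to the compatibility factor in Sun and Zhang (2012) and Dalalyan et al. (2017). Estimated weights are handled by Cauchy-Schwarz, as in van de Geer et al. (2014). Bounding the bias by products of estimation errors is the orthogonality argument of Belloni et al. (2016) and Chernozhukov et al. (2018). Our contribution is the reduction of the whole theorem to these few steps, together with the counterexample.

Sections 2 and 3 define the estimators, and Section 4 lists the assumptions. Sections 5 and 6 give the error bounds. Section 7 states the limit theorem and recovers Caner's statement from it. Section 8 has the counterexample. Part A of the Appendix contains the entire proof of the theorem, and Part B verifies the counterexample.

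\section{Penalized Generalized Linear Models}

We observe $n$ independent copies of $(x,y)$, where $x=(x_1,\dots,x_p)'$, and $n,p\to\infty$. For a function $f$ of one observation, $P_nf$ is its sample mean, $\|f\|_n^2:=P_nf^2$, and $\|f\|_{n,\infty}$ is the sample maximum of $|f|$. Put
\[ \ell:=\sqrt{\ln p/n}.\]
Positive constants $c,C$ do not depend on $n$ and may change between lines. We write wpa1 for ``with probability approaching one''.

The loss $\rho(y,a)$ is convex in $a$, with derivatives $\dot\rho,\ddot\rho$ in $a$. The parameter set $\mathcal B\subset R^p$ is convex. As in Caner (2021), the target $\beta_0\in\mathcal B$ minimizes $E\rho(y,x'\beta)$ and satisfies $E\,x\dot\rho(y,x'\beta_0)=0$. For a norm $\Omega$, let
\[ \hat\beta\in\arg\min_{\beta\in\mathcal B}\ \{P_n\rho(y,x'\beta)+\lambda\Omega(\beta)\},\qquad \Delta:=\hat\beta-\beta_0 .\]

The next definitions concern a norm $\Psi$ on $R^p$ or on a coordinate subspace. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere.

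\begin{definition}
An index set $S$ is \emph{allowed} for $\Psi$ if there is a norm $\Psi^{S^c}$ on the remaining coordinates such that, for all $v$,
\begin{equation}\label{wd}
\|v\|_1\le\underline\Psi(v):=\Psi(v_S)+\Psi^{S^c}(v_{S^c})\le\Psi(v).
\end{equation}
\end{definition}

The right inequality is weak decomposability. The left one holds in the setting of Caner (2021), where the norms are generated from cones. Such a norm has the form $\inf_{a\in\mathcal A}\frac12\sum_k(v_k^2/a_k+a_k)$ for a convex cone $\mathcal A$ of nonnegative vectors, and $\frac12(v_k^2/a_k+a_k)\ge|v_k|$.

\begin{definition}\label{es}
The \emph{effective sparsity} $\Gamma^2_\Psi(L,S)$ is the smallest number such that
\[ \Psi(v_S)^2\le\Gamma_\Psi^2(L,S)\,E(x'v)^2\quad\text{whenever}\quad\Psi^{S^c}(v_{S^c})\le L\Psi(v_S).\]
\end{definition}

\section{Debiased Estimator}

Write $\eps:=\dot\rho(y,x'\beta_0)$ and $w:=\ddot\rho(y,x'\beta_0)$, and let $\hat\eps,\hat w$ be the same quantities at $\hat\beta$. Put $\Sigma:=E\,wxx'$ and $\Theta:=\Sigma^{-1}$. For each $j$, let $\Omega_j$ be a norm on the vectors whose $j$th entry is zero. Minimizing over such vectors, define
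\[ \gamma_j:=\arg\min_\gamma E\,w(x_j-x'\gamma)^2,\qquad
\hat\gamma_j\in\arg\min_\gamma\ \{P_n\hat w(x_j-x'\gamma)^2+2\lnw\Omega_j(\gamma)\}.\]
The residuals and scales are
\[ u_j:=x_j-x'\gamma_j,\qquad \hat u_j:=x_j-x'\hat\gamma_j,\qquad
\tau_j^2:=E\,wu_jx_j,\qquad\hat\tau_j^2:=P_n\hat w\hat u_jx_j .\]
The normal equations say that $E\,wu_jx_k=0$ for $k\ne j$. Hence the $j$th row of $\Theta$ is $(e_j-\gamma_j)'/\tau_j^2$, where $e_j$ is the $j$th unit vector, and $\tau_j^2=1/\Theta_{jj}$. Let $\hat\Theta$ have rows $(e_j-\hat\gamma_j)'/\hat\tau_j^2$. The debiased estimator is $\hat b:=\hat\beta-\hat\Theta P_n\hat\eps x$, that is,
\begin{equation}\label{bj}
\hat b_j=\hat\beta_j-P_n\hat\eps\hat u_j/\hat\tau_j^2 .
\end{equation}

Fix $\alpha\in R^p$ with $\|\alpha\|_2=1$. Let $\cH$ be its support and $h:=|\cH|$, so that $\|\alpha\|_1\le\sqrt h$. Define
\[ \psi:=\sum_{j\in\cH}\alpha_j\frac{\eps u_j}{\tau_j^2},\qquad
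\hat\psi:=\sum_{j\in\cH}\alpha_j\frac{\hat\eps\hat u_j}{\hat\tau_j^2}.\]
The sandwich variance and its estimator are second moments of these functions:
\[ V_\alpha^2:=\alpha'\Theta E[\eps^2xx']\Theta\alpha=E\psi^2,\qquad
\hat V_\alpha^2:=\alpha'\hat\Theta P_n[\hat\eps^2xx']\hat\Theta'\alpha=\|\hat\psi\|_n^2 .\]

\section{Assumptions}

The distribution of the data, $\beta_0$, $\alpha$ and the norms may all change with $n$.

\begin{assumption}\label{a1}
For a constant $\delta>0$, almost surely, $|\eps|\le C$, and on the interval $|a-x'\beta_0|\le\delta$ the function $a\mapsto\ddot\rho(y,a)$ takes values in $[c,C]$ and is $C$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
(i). $Ex_k^4\le C$ for all $k$, and $Eu_j^4\le C$ for $j\in\cH$. Also $EM_1^2\ln p\le Cn$, where $M_1:=\max_{k,l}\|x_kx_l-Ex_kx_l\|_{n,\infty}$.

(ii). The eigenvalues of $\Sigma$ lie in $[c,C]$, and those of $E\eps^2xx'$ are at least $c$.

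(iii). $\max_k\|x_k\|_{n,\infty}=O_p(K_n)$ and $\max_{j\in\cH}\|u_j\|_{n,\infty}=O_p(H_n)$, for sequences $K_n,H_n\ge1$.
\end{assumption}

\begin{assumption}\label{a3}
There are sequences $s_0,\bar s\ge1$ and $t_n\ge0$ with the following properties.

(i). Some set $S_0$ is allowed for $\Omega$, with $\Gamma_\Omega^2(2,S_0)\le Cs_0$ and $\Omega(\beta_{0,S_0^c})\le Cs_0\ell$.

(ii). For each $j\in\cH$, some set $S_j$ is allowed for $\Omega_j$, with $\Omega_j(\gamma_{j,S_j^c})\le t_n$ and
\begin{equation}\label{comp}
\Gamma_{\Omega_j}^2(25/7,S_j)\le C\bar s .
\end{equation}
\end{assumption}

\begin{assumption}\label{a4}
The tuning parameters $\lambda,\lnw$ are numbers in $[c\ell,C\ell]$, and wpa1
\[ \max_k|P_n\eps x_k|\le\lambda/4,\qquad\max_{j\in\cH}\max_{k\ne j}|P_nwu_jx_k|\le\lnw/2 .\]
\end{assumption}

\begin{assumption}\label{a5}
With $r_n:=(\bar s+H_n^2s_0)\ell^2+t_n\ell$,
\[ K_ns_0\ell\to0,\qquad\sqrt{nh}\,r_n\to0,\qquad h^2/n\to0 .\]
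\end{assumption}

Corollary \ref{cor} derives all five assumptions from the hypotheses of Caner (2021). In particular, Assumption \ref{a4} only describes the choice of tuning: under his moment conditions, any sufficiently large multiples of $\ell$ satisfy it. The constants $2$ and $25/7$ are those of his proof. Since $(s_0+\bar s)\ell\le r_n/\ell\le\sqrt n\,r_n$, Assumption \ref{a5} gives
\begin{equation}\label{small}
(s_0+\bar s)\ell\to0 .
\end{equation}

\section{$\underline\Omega$ Bound}

Let $\mu:=\max_{k,l}|P_nx_kx_l-Ex_kx_l|$. The next lemma is deterministic. It is the only place where the structure of a penalty is used.

\begin{lemma}\label{key}
Let $S$ be allowed for $\Psi$, let $L>1$ and $\nu\ge0$, and write $\Gamma:=\Gamma_\Psi(L,S)$. Suppose that $q:=\frac{L-1}{L+1}-\nu>0$ and $4\Gamma\sqrt\mu\le q$. If $a,\lambda>0$, $b\ge0$, and the vectors $\theta,v$ satisfy
\begin{equation}\label{basic}
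a\|x'v\|_n^2\le b\|x'v\|_n+\lambda\big[\nu\|v\|_1+\Psi(\theta)-\Psi(\theta+v)\big],
\end{equation}
then
\[ a\|x'v\|_n^2+q\lambda\underline\Psi(v)\le(b+2\lambda\Gamma)^2/a+4\lambda\Psi(\theta_{S^c}).\]
\end{lemma}

Its first application, with $b=0$, is to the GLM estimator.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}-\ref{a5}, wpa1, $\|x'\Delta\|_{n,\infty}\le\delta$ and
\[ \|x'\Delta\|_n^2+\|\Delta\|_2^2+\ell\,\underline\Omega(\Delta)\le Cs_0\ell^2 .\]
\end{theorem}

\section{Nodewise Regression}

In the second application, $b$ is the error caused by estimating the weights. Write $v_j:=\hat\gamma_j-\gamma_j$.

\begin{lemma}\label{nw}
Under Assumptions \ref{a1}-\ref{a5},
\[ \max_{j\in\cH}\big[\|x'v_j\|_n^2+\ell\|v_j\|_1\big]=O_p(r_n).\]
\end{lemma}

\section{Limit}

We now state the main result.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}-\ref{a5},
\[ \text{(i).}\quad\frac{\sqrt n\,\alpha'(\hat b-\beta_0)}{\hat V_\alpha}\stackrel{d}{\to}N(0,1),
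\qquad\qquad\text{(ii).}\quad\hat V_\alpha^2-V_\alpha^2=o_p(1).\]
\end{theorem}

To compare with Caner (2021), denote his Assumptions 1-8 by C1-C8. There $\Omega_j$ is the lower norm $\Omega(v_{S_j})+\Omega^{S_j^c}(v_{S_j^c})$, $s_0\ge1$ is the sparsity of $\beta_0$, and $\bar s=\max_j|S_j|\ge1$. The regressors and the weighted residuals $\sqrt w\,u_j$ have bounded moments of orders $r_x>8$ and $r>8$, and $K_n=(pn)^{2/r_x}$, $H_n=(hn)^{2/r}$. With $g_n$ a positive nondecreasing sequence and $m_n:=\max(\bar s,H_n^2s_0^2)$, conditions C6(ii), C7(iii) and his weak sparsity condition read
\begin{equation}\label{rates}
K_n\bar ss_0\ell\to0,\qquad hg_n\bar s\sqrt n\,\ell^2m_n\to0,\qquad
t_n=o(g_n\sqrt{\bar s}\,\ell m_n).
\end{equation}
His nodewise compatibility bound is $\phi^2(25/7,S_j)\ge c$. He states it as a consequence of C5 and uses it in his Lemmas B.2 and B.5. As $c\le w\le C$, it says that $\Gamma^2_{\Omega_j}(25/7,S_j)\le C|S_j|$.

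\begin{corollary}[Theorem 2 of Caner (2021)]\label{cor}
(i). Let $\mathcal P_n$ be a class of distributions on which the hypotheses of that theorem, including the nodewise compatibility bound, hold uniformly. Then for every $\epsilon>0$, with $\Phi$ the standard normal distribution function,
\[ \sup_{P\in\mathcal P_n}\sup_{z\in R}\Big|P\Big(\frac{\sqrt n\,\alpha'(\hat b-\beta_0)}{\hat V_\alpha}\le z\Big)-\Phi(z)\Big|\to0,
\qquad\sup_{P\in\mathcal P_n}P\big(|\hat V_\alpha^2-V_\alpha^2|>\epsilon\big)\to0 .\]
In particular, both limits are uniform over the $l_0$ ball $\{\|\beta_0\|_{l_0}\le s_0\}$.

(ii). The nodewise compatibility bound follows from the other hypotheses whenever the cone generating $\Omega$ contains the vector of ones. This covers the lasso, weighted group lasso, wedge and concavity norms.
\end{corollary}

Remarks. 1. Conditions C6(i), C6(iii), C7(i), C7(ii), C7(iv) and the second half of C5(ii) are not used. The main rate condition is also weaker. For one coefficient and exact sparsity, we need $(\bar s+H_n^2s_0)\ln p=o(\sqrt n)$ in place of $g_n\bar s\max(\bar s,H_n^2s_0^2)\ln p=o(\sqrt n)$.

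2. Theorem \ref{t2} imposes no relation between $\Omega_j$ and $\Omega$. So the nodewise norm need not be the weaker one, provided that it satisfies Assumption \ref{a3}(ii).

3. The law of the data changes with $\beta_0$, which is why the supremum stands outside the probability. Suppose instead that all the models are built on common variables $(x,\eps,w)$, as in the linear model. Then the supremum of $|\hat V_\alpha^2-V_\alpha^2|$ over $\beta_0$ is itself $o_p(1)$, because the events and final bounds in the proof depend on the sample only through these variables.

4. Taking $\alpha=e_j$ gives uniformly valid confidence intervals for $\beta_{0j}$, of length $O_p(n^{-1/2})$.

\section{Example: A Cone for Which the Limit Fails}

A general cone can penalize a coordinate far more heavily than the $l_1$ norm does. Bounded eigenvalues then no longer imply (\ref{comp}). The next result shows that no proof can simply drop this bound.

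\begin{proposition}\label{ce}
There is a sequence of least squares models and cone generated norms that satisfies the displayed conditions C1-C8, with $h=s_0=1$ and every $\gamma_j$ supported on $S_j$, such that for any tuning obeying Assumption \ref{a4},
\[ \sqrt n\,\alpha'(\hat b-\beta_0)/\hat V_\alpha\stackrel{p}{\to}-\infty .\]
\end{proposition}

In the example, the nodewise regression avoids one expensive regressor and replaces it by $k\gg\sqrt n$ cheap ones. This produces a bias of order $k/\sqrt n$, of the kind that Cattaneo et al. (2019) study for two-step estimators. The proof of Theorem \ref{t2} does not depend on the example.

\section{Conclusion}

The limit theorem for debiased structured sparsity estimators in GLM follows from one deterministic inequality, one product bound and classical limit theorems. The penalties enter only through (\ref{wd}) and the two effective sparsities. The nodewise effective sparsity is controlled by eigenvalues for the standard structured norms, and has to be assumed for general cones.

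\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

{\bf PART A: Proof of the Limit Theorem}

\subsection*{Maximal Inequality}

Apart from Lyapunov's central limit theorem, this part uses one outside result, Lemmas E.1 and E.2(ii) of Chernozhukov et al. (2017). Let $F_1,\dots,F_d$, $d\ge2$, be centered functions of an observation. Put $Z:=\max_k|P_nF_k|$, $\sigma^2:=\max_kEF_k^2$ and $M:=\max_k\|F_k\|_{n,\infty}$. For a universal constant $K$ and all $t>0$,
\[ EZ\le K\Big(\sigma\sqrt{\frac{\ln d}n}+\frac{\sqrt{EM^2}\,\ln d}n\Big),\qquad
P(Z\ge2EZ+t)\le e^{-nt^2/(3\sigma^2)}+\frac{K\,EM^2}{n^2t^2}.\]
Taking $t=\ell$ shows that
\begin{equation}\label{max}
Z\le C\ell\ \text{ wpa1},\qquad\text{if }d\le p^2,\ \sigma=O(1),\ EM^2\ln p=O(n).
\end{equation}
By Assumption \ref{a2}(i) this gives $\mu\le C\ell$ wpa1, and hence $\max_k\|x_k\|_n\le C$ wpa1. With Assumption \ref{a3} and (\ref{small}), it also gives $\Gamma^2\mu=o_p(1)$, simultaneously for $\Omega$ and all $\Omega_j$, $j\in\cH$. So wpa1 Lemma \ref{key} applies to $\Omega$ with $(L,\nu,q)=(2,\frac14,\frac1{12})$, and to every $\Omega_j$ with $(L,\nu,q)=(\frac{25}7,\frac12,\frac1{16})$. We work on these events and on those of Assumption \ref{a4}.

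\subsection*{Proofs}

{\bf Proof of Lemma \ref{key}}. Put $A:=\Psi(v_S)$, $B:=\Psi^{S^c}(v_{S^c})$, $T:=\Psi(\theta_{S^c})$ and $z:=\|x'v\|_n$. By the definition of $\mu$,
\begin{equation}\label{gram}
v'E[xx']v\le\|x'v\|_n^2+\mu\|v\|_1^2 .
\end{equation}
Either $A-B/L<0$ or Definition \ref{es} applies to $v$. In both cases, since $\|v\|_1\le A+B$,
\[ A-B/L\le\Gamma\sqrt{v'E[xx']v}\le\Gamma z+\tfrac q4(A+B).\]
The triangle inequality and (\ref{wd}) give $\Psi(\theta)\le\Psi(\theta_S)+T$ and $\Psi(\theta+v)\ge\Psi(\theta_S)-A+B-T$. So the bracket in (\ref{basic}) is at most
\begin{align*}
\nu(A+B)+A-B+2T&=\tfrac{2L}{L+1}(A-B/L)-q(A+B)+2T\\
&\le2\Gamma z-\tfrac q2(A+B)+2T .
\end{align*}
Insert this in (\ref{basic}), multiply by two, and use $2(b+2\lambda\Gamma)z\le az^2+(b+2\lambda\Gamma)^2/a$. \QED

\noindent{\bf Proof of Theorem \ref{t1}}. Let $t$ be the largest number in $(0,1]$ for which $v:=t\Delta$ satisfies $\|x'v\|_{n,\infty}\le\delta$. By convexity, the penalized objective at $\beta_0+v$ does not exceed its value at $\beta_0$. By Taylor's theorem and Assumption \ref{a1}, at every observation,
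\[ \rho(y,x'\beta_0+x'v)-\rho(y,x'\beta_0)\ge\eps x'v+\tfrac c2(x'v)^2 .\]
Averaging and using Assumption \ref{a4},
\[ \tfrac c2\|x'v\|_n^2\le\lambda\big[\tfrac14\|v\|_1+\Omega(\beta_0)-\Omega(\beta_0+v)\big].\]
Lemma \ref{key} with $b=0$ yields $\|x'v\|_n^2+\ell\,\underline\Omega(v)\le Cs_0\ell^2$. Therefore
\[ \|x'v\|_{n,\infty}\le\max_k\|x_k\|_{n,\infty}\|v\|_1=O_p(K_ns_0\ell)=o_p(1).\]
If $t<1$ the left side equals $\delta$. So wpa1 $t=1$ and $v=\Delta$. Finally, the eigenvalues of $E[xx']$ are bounded below, because $w\le C$ and those of $\Sigma$ are. Thus (\ref{gram}) and (\ref{small}) give $\|\Delta\|_2^2\le C(s_0\ell^2+s_0^2\ell^3)\le Cs_0\ell^2$. \QED

From now on we also work on the event of Theorem \ref{t1}. Every bound involving $j$ holds for the maximum over $j\in\cH$. Define $\tilde w:=\int_0^1\ddot\rho(y,x'\beta_0+sx'\Delta)\,ds$, so that
\begin{equation}\label{mv}
\hat\eps=\eps+\tilde w\,x'\Delta .
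\end{equation}
Let $(\hat f,f)$ be any of the three pairs $(\hat w,w)$, $(\tilde w,w)$, $(\hat\eps,\eps)$. By Assumption \ref{a1}, $|\hat f|\le C$ and $|\hat f-f|\le C|x'\Delta|$ at every observation. Hence
\begin{equation}\label{wt}
\|(\hat f-f)u_j\|_n\le C\|u_j\|_{n,\infty}\|x'\Delta\|_n=O_p(H_n\sqrt{s_0}\,\ell)=O_p(\sqrt{r_n}).
\end{equation}

\noindent{\bf Proof of Lemma \ref{nw}}. Comparing the nodewise objective at $\hat\gamma_j$ and at $\gamma_j$ gives
\[ \tfrac12P_n\hat w(x'v_j)^2\le P_n(\hat w-w)u_jx'v_j+P_nwu_jx'v_j+\lnw\big[\Omega_j(\gamma_j)-\Omega_j(\gamma_j+v_j)\big].\]
Use $\hat w\ge c$ on the left, Cauchy-Schwarz on the first term on the right, and Assumption \ref{a4} on the second. The result is (\ref{basic}) with $a=c/2$, $\nu=1/2$ and $b=\|(\hat w-w)u_j\|_n$. By Lemma \ref{key} and (\ref{wt}),
\[ \|x'v_j\|_n^2+\ell\|v_j\|_1\le C(b^2+\bar s\ell^2+t_n\ell)=O_p(r_n).\]
\QED

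\noindent{\bf Proof of Theorem \ref{t2}}. Since $\hat f\hat u_j-fu_j=(\hat f-f)u_j-\hat fx'v_j$, Lemma \ref{nw} and (\ref{wt}) give the product bound
\begin{equation}\label{prod}
\|\hat f\hat u_j-fu_j\|_n=O_p(\sqrt{r_n})
\end{equation}
for all three pairs. Note that $hr_n\to0$, because eventually $h\le\sqrt{nh}$.

{\bf Step 1} (the scale). Write
\[ \hat\tau_j^2-\tau_j^2=P_n(\hat w\hat u_j-wu_j)x_j+(P_nwu_jx_j-E\,wu_jx_j).\]
The first term is $O_p(\sqrt{r_n})$ by (\ref{prod}) and Cauchy-Schwarz. The second has variance at most $C/n$, so its maximum over $\cH$ is $O_p(\sqrt{h/n})$ by Chebyshev's inequality and a union bound. Both are $o_p(h^{-1/2})$. As $\tau_j^2=1/\Theta_{jj}\in[c,C]$,
\[ D:=\max_{j\in\cH}|\hat\tau_j^{-2}-\tau_j^{-2}|=o_p(h^{-1/2}),\qquad\max_{j\in\cH}|\hat\tau_j^{-2}|=O_p(1).\]

{\bf Step 2} (the numerator). By (\ref{bj}), (\ref{mv}) and the definition of $\hat\tau_j^2$,
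\begin{align*}
\hat\tau_j^2(\hat b_j-\beta_{0j})+P_n\eps u_j
&=P_n\eps x'v_j+\Delta_jP_n\hat w\hat u_jx_j-P_n\tilde w\hat u_jx'\Delta\\
&=P_n\eps x'v_j-\sum_{k\ne j}\Delta_kP_nwu_jx_k\\
&\qquad+\Delta_jP_n(\hat w\hat u_j-wu_j)x_j-P_n(\tilde w\hat u_j-wu_j)x'\Delta .
\end{align*}
By Assumption \ref{a4}, the first two of these four terms are at most $C\ell(\|v_j\|_1+\|\Delta\|_1)$ in absolute value. By (\ref{prod}) and Cauchy-Schwarz, the last two are $O_p(\sqrt{r_n})(\|\Delta\|_2+\|x'\Delta\|_n)$. Theorem \ref{t1} and Lemma \ref{nw} show that all four are $O_p(r_n)$. Multiplying by $\alpha_j/\hat\tau_j^2$ and summing,
\begin{equation}\label{num}
\sqrt n\,|\alpha'(\hat b-\beta_0)+P_n\psi|\le O_p(\sqrt{nh}\,r_n)+D\sum_{j\in\cH}|\alpha_j|\,|\sqrt nP_n\eps u_j|=o_p(1).
\end{equation}
Here the sum has expectation at most $C\sqrt h$, because each $\eps u_j$ has mean zero and bounded variance.

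{\bf Step 3} (the denominator). By (\ref{prod}) for the pair $(\hat\eps,\eps)$,
\begin{equation}\label{den}
\big|\hat V_\alpha-\|\psi\|_n\big|\le\|\hat\psi-\psi\|_n\le O_p(\sqrt{hr_n})+D\sum_{j\in\cH}|\alpha_j|\,\|\eps u_j\|_n=o_p(1),
\end{equation}
since this sum too has expectation at most $C\sqrt h$.

{\bf Step 4} (the limit). We have $E\psi=0$. Since $\eps^2\le Cw$, the eigenvalues of $E\eps^2xx'$ lie in $[c,C]$, as do those of $\Theta$. So $V_\alpha^2\in[c,C]$. Minkowski's inequality gives $E\psi^4\le C\|\alpha\|_1^4\le Ch^2=o(n)$. Lyapunov's theorem now yields $\sqrt nP_n\psi/V_\alpha\stackrel{d}{\to}N(0,1)$, and Chebyshev's inequality yields $\|\psi\|_n^2-V_\alpha^2=o_p(1)$. With (\ref{den}) this proves (ii), and then (\ref{num}) proves (i). \QED

\noindent{\bf Proof of Corollary \ref{cor}}. (i). Take any sequence of distributions, one from each $\mathcal P_n$. We check the assumptions in order.

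Assumption \ref{a1} is C3 and C4, with $\delta$ smaller than the two radii that appear there. Assumption \ref{a2}(i)-(ii) is contained in C1, C2(i), C5(i) and C8, since $w\ge c$. Assumption \ref{a2}(iii) follows from Markov's inequality and a union bound.

In Assumption \ref{a3}(i), the active set $S_0$ contains the support of $\beta_0$. The bound on $\Gamma^2_\Omega(2,S_0)$ holds under C1, which asks for $\Gamma_\Omega^2(2,S_0)\le C$. It also holds under the variant $\phi^2(2,S_0)\ge c$ in Remark 2 to Caner's Theorem 1. Assumption \ref{a3}(ii) consists of his weak sparsity condition and his nodewise compatibility bound.

For Assumption \ref{a4}, the functions $\eps x_k$ and $wu_jx_k$ ($j\in\cH$, $k\ne j$) are centered and have bounded variances. Their envelopes satisfy $EM^2\ln p=O(n)$ by C2(i) and C5(ii), so (\ref{max}) applies. Caner's $\lambda$ and $\lnw$ are of exact order $\ell$, and are chosen as at least $16$ and $2$ times the thresholds that this inequality supplies.

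For Assumption \ref{a5}, the first limit follows from the first limit in (\ref{rates}). Since $g_n\ge g_1>0$, each of $\sqrt{nh}\,(\bar s+H_n^2s_0)\ell^2$, $\sqrt{nh}\,t_n\ell$ and $h/\sqrt n$ is at most a constant times the middle expression in (\ref{rates}).

So Theorem \ref{t2} holds along every such sequence, and the convergence of distribution functions is uniform in $z$ because $\Phi$ is continuous. Choosing sequences that come within $1/n$ of the two suprema proves the claim.

(ii). Constant vectors $a$ in the cone give $\Omega_j(v)\le\Omega(v)\le\sqrt p\,\|v\|_2$. We may assume $s:=|S_j|\ge1$. Given $v$, put $m:=\|v_{S_j}\|_2/\sqrt s$. Let $\bar v$ equal $v$ on $S_j$, zero at $j$, and $m$ at the other $p-1-s$ coordinates. By (\ref{wd}),
\[ \Omega_j(v_{S_j})+(p-1-s)m\le\Omega_j(\bar v)\le\sqrt p\,\|\bar v\|_2\le pm .\]
Hence $\Omega_j(v_{S_j})^2\le(s+1)^2m^2\le4s\|v\|_2^2\le Cs\,E(x'v)^2$, as required. (For cones that contain the indicator vector of $S_j$, a bound of this kind is in van de Geer (2014, Section 6).) \QED

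\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\bigskip
\noindent{\bf PART B: The Counterexample}
\medskip

We use the following consequence of Vershynin (2018, Theorem 4.6.1). If $z\in R^k$, $k\le n$, is centered and isotropic with bounded sub-Gaussian norm, then $\|P_nzz'-I\|_{op}=O_p(\sqrt{k/n})$.

\medskip
\noindent{\bf Proof of Proposition \ref{ce}}.

{\bf Step 1} (the model). Put $d:=\lfloor n^{1/24}\rfloor$, $k:=d^{13}$, $t:=d^{-3}$ and $Q:=d^{18}$. Take a complete $d$-ary tree of depth $13$, with root $o$, set of internal nodes $\mathcal I$, and set of leaves $G$, so that $|G|=k$. The regressors are indexed by $1$, by the nodes, and by one twin $m^*$ of each $m\in\mathcal I$. Thus $\ell\asymp d^{-12}\sqrt{\ln d}$.

Attach an independent random sign $\xi_m$ to every index, and let $B$ be an independent fair coin with values $0,1$. Define
\begin{gather*}
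x_m:=\sqrt2B\xi_m\ \ (m\in G),\qquad
x_m:=\xi_m+d^{-1/2}\sum_{l\text{ child of }m}x_l,\quad x_{m^*}:=\xi_{m^*}\ \ (m\in\mathcal I),\\
x_1:=\xi_1+tx_o,\qquad y:=(2B-1)\xi_1 .
\end{gather*}
Let $\rho(y,a):=(y-a)^2/2$, $\mathcal B:=R^p$ and $\alpha:=e_1$. Since $Eyx=0$, we have $\beta_0=0$, $\eps=-y$, $w=\hat w=1$ and $u_1=\xi_1$. The cone $\{a\ge0:a_{m^*}=Qa_m\text{ for all }m\in\mathcal I\}$ generates
\[ \Omega(v)=|v_1|+\|v_G\|_1+\sum_{m\in\mathcal I}\sqrt{(Q+1)(v_m^2+v_{m^*}^2/Q)} .\]
This norm is additive over the singletons $\{1\}$ and $\{m\}$, $m\in G$, and the pairs $\{m,m^*\}$. So every union of these blocks is allowed, with $\underline\Omega=\Omega$. The nodewise norms are the restrictions of $\Omega$.

{\bf Step 2} (the hypotheses). The recursion reads $(I-N)x=\zeta$, where $\zeta$ is isotropic with bounded sub-Gaussian norm. The rows of $N$ have disjoint supports and length at most one, and $N^{15}=0$. So $I-N$ and its inverse have bounded operator norms, and the eigenvalues of $\Sigma=E\eps^2xx'$ lie in $[c,C]$. It follows that $\|\gamma_j\|_2\le C$, and that all $x_j$ and $u_j$ are uniformly sub-Gaussian. This gives every moment, envelope and eigenvalue condition in C1-C8. Conditions C3 and C4 are immediate. With $S_0=\{1\}$ we have $\Gamma^2_\Omega(2,S_0)\in[c,C]$.

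The matrix $\Theta=(I-N)'(I-N)$ has at most $2d+1$ nonzero entries in each row. Let $S_j$ be the support of $\gamma_j$ together with the twins of its internal nodes. Then $\bar s\le4d$ and $\Omega(\gamma_j)\le\sqrt{Q+1}\,\|\gamma_j\|_1\le Cd^{9.5}$, so we take $g_n=d^{9.5}$. With $r=r_x=100$, both $H_n^2$ and $K_n$ are $O(d)$. Every expression required to vanish in C2, C6 and C7 is then $O(d^{-1/2}\ln d)$. However, (\ref{comp}) fails: the vector $e_o$ shows that $\Gamma^2_{\Omega_1}(25/7,S_1)\ge cQ$.

{\bf Step 3} (the estimators). Since $\Omega\ge\|\cdot\|_1$, Assumption \ref{a4} gives $\hat\beta=0$ wpa1. Unwinding the recursion gives $x_o=f+k^{-1/2}\one'x_G$, where $f$ is a linear combination of the signs $\xi_m$, $m\in\mathcal I$, with $Ef^2=13$. Put
\[ A:=P_nx_Gx_G',\qquad z:=P_n\xi_1x_G,\qquad\tilde z:=tP_nfx_G-\lnw\one,\qquad\omega:=A^{-1}(z+\tilde z).\]
By (\ref{max}), $z$ and $\tilde z$ have maximum norm $O_p(\ell)$. Also $\|A^{-1}-I\|_{op}=O_p(\sqrt{k/n})$. Therefore
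\[ \|\omega\|_2=O_p(\sqrt k\,\ell)=o_p(t),\qquad
\|\omega\|_\infty=O_p(\ell+\ell k/\sqrt n)=o_p(tk^{-1/2}).\]
Let $\check\gamma$ equal $tk^{-1/2}\one+\omega$ on $G$ and zero elsewhere. Its residual is
\[ \check u:=x_1-x'\check\gamma=\xi_1+tf-x_G'\omega,\qquad\|\check u-\xi_1\|_n=O_p(t).\]

We verify that wpa1 $\check\gamma$ satisfies the subgradient conditions of the nodewise problem for $j=1$. On $G$ its entries are positive and $P_n\check ux_G=\lnw\one$, as required. On a pair $\{m,m^*\}$ the norm is at least $\max(\sqrt Q|v_m|,|v_{m^*}|)$, so it suffices to show that
\begin{equation}\label{kkt}
Q^{-1/2}|P_n\check ux_m|+|P_n\check ux_{m^*}|\le\lnw\quad\text{for all }m\in\mathcal I.
\end{equation}
Assumption \ref{a4} bounds $|P_n\xi_1x_m|$ and $|P_n\xi_1x_{m^*}|$ by $\lnw/2$. By Cauchy-Schwarz, the first term in (\ref{kkt}) is then $O_p(Q^{-1/2}t)=O_p(d^{-12})=o_p(\ell)$, uniformly in $m$. The twins are independent of $\check u-\xi_1$, so Hoeffding's inequality, applied conditionally, gives $\max_m|P_n(\check u-\xi_1)x_{m^*}|=O_p(t\ell)=o_p(\ell)$. This proves (\ref{kkt}) wpa1. All minimizers have the same fitted values, so $\hat u_1=\check u$ on the sample wpa1. In particular, $\hat\tau_1^2$ and $\hat V_\alpha=\|\hat u_1\|_n/\hat\tau_1^2$ tend to one in probability.

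{\bf Step 4} (the bias). Because $(2B-1)B=B$, we have $yx_G=\xi_1x_G$. Hence
\[ \hat\tau_1^2\hat b_1=P_ny\check u=P_ny(\xi_1+tf)-z'A^{-1}\tilde z-z'A^{-1}z .\]
The first term is centered and $O_p(n^{-1/2})$. For the others, condition on everything except the $n$ observations of $\xi_1$. The second term has conditional mean zero and variance $\tilde z'A^{-1}\tilde z/n=o_p(1/n)$. The variable $nz'A^{-1}z$ is the quadratic form of $n$ independent signs in an orthogonal projection of rank $k$, so it has conditional mean $k$ and variance at most $2k$. We conclude that
\[ \sqrt n\,\hat b_1/\hat V_\alpha=-(1+o_p(1))\,k/\sqrt n ,\]
and $k/\sqrt n\sim d\to\infty$. \QED

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Belloni, A., Chernozhukov, V., Wei, Y. 2016. Post-selection inference for generalized linear models with many controls. Journal of Business and Economic Statistics, 34, 606-619.

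B\"uhlmann, P., van de Geer, S. 2011. Statistics for High-Dimensional Data. Springer.

Caner, M. 2021. Generalized linear models with structured sparsity estimators. arXiv:2104.14371.

Cattaneo, M.D., Jansson, M., Ma, X. 2019. Two-step estimation and inference with possibly many included covariates. Review of Economic Studies, 86, 1095-1122.

Chernozhukov, V., Chetverikov, D., Kato, K. 2017. Central limit theorems and bootstrap in high dimensions. Annals of Probability, 45, 2309-2352.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J. 2018. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 21, C1-C68.

Dalalyan, A.S., Hebiri, M., Lederer, J. 2017. On the prediction performance of the Lasso. Bernoulli, 23, 552-581.

Javanmard, A., Montanari, A. 2014. Confidence intervals and hypothesis testing for high-dimensional regression. Journal of Machine Learning Research, 15, 2869-2909.

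Liang, L., Tan, Z. 2025. Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.

Micchelli, C.A., Morales, J.M., Pontil, M. 2010. A family of penalty functions for structured sparsity. Advances in Neural Information Processing Systems, 23.

Ning, Y., Liu, H. 2017. A general theory of hypothesis tests and confidence regions for sparse high dimensional models. Annals of Statistics, 45, 158-195.

Stucky, B., van de Geer, S. 2018. Asymptotic confidence regions for high-dimensional structured sparsity. IEEE Transactions on Signal Processing, 66. arXiv:1706.09231.

Sun, T., Zhang, C.H. 2012. Scaled sparse linear regression. Biometrika, 99, 879-898.

van de Geer, S. 2014. Weakly decomposable regularization penalties and structured sparsity. Scandinavian Journal of Statistics, 41, 72-86. Section numbers refer to arXiv:1204.4813.

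van de Geer, S., B\"uhlmann, P., Ritov, Y., Dezeure, R. 2014. On asymptotically optimal confidence regions and tests for high-dimensional models. Annals of Statistics, 42, 1166-1202.

Vershynin, R. 2018. High-Dimensional Probability. Cambridge University Press.

Voltarelli, L., Oliveira, R.I. 2026. Debiasing the Lasso under weaker tail assumptions. arXiv:2608.04800.

Zhang, C.H., Zhang, S.S. 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. Journal of the Royal Statistical Society Series B, 76, 217-242.

\endgroup
\end{document}
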